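\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{\LARGE \bf When switching beats every constant gain in a positive system,\\
and the limits of sliding-mode epidemic control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bisiacco and Pillonetto showed that a two-level gain can create a stable sliding mode at a nonzero equilibrium of a controllable system $\dot x=(F+\gamma(t)gH)x$ when a determinant changes sign between the two levels. We ask whether another strategy could succeed when no such equilibrium exists, and what happens when $gH$ is replaced by any matrix $B$. We solve this problem for positive linear systems, with $B$ fixed and the rest of the plant, including its dimension, arbitrary.

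The best constant gain gives a lower bound on the growth rate for every plant and every time-varying gain if and only if $B$ has entries of one sign, has rank one, is diagonal, or is confined to a $2\times2$ principal block with negative determinant. For every other $B$ we construct a plant, with only three additional compartments, that grows under all constant gains and decays under a periodic two-level gain. We also obtain the complete list for the opposite bound, which identifies the matrices $B$ for which the Mason--Shorten conjecture holds for all plants, and both lists for several gains acting on disjoint compartments.

As a consequence, if $B$ has rank one or entries of one sign, and the plant is irreducible and nonsingular at the two levels, a globally convergent sliding-mode law exists as soon as any strategy can keep one trajectory between positive bounds. For every other $B$ this statement is false.
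\end{abstract}

\section{Introduction}

Many processes can be influenced only by choosing between two regimes. An epidemic is an example, since a restriction is either in force or not. Sliding-mode control suits such problems because fast commutation reproduces the effect of an intermediate input. Bisiacco and Pillonetto \cite{BP} developed this idea for
\begin{equation}\label{sys}
\dot x=\big(F+\gamma(t)B\big)x
\end{equation}
in the single-input case $B=gH$, with $g$ a column and $H$ a row. For two levels $\gamma_1<\gamma_2$, their main theorem imposes any stable sliding dynamics near a nonzero equilibrium $x_{eq}$, provided that $(F,g)$ is controllable and
\begin{equation}\label{det}
\det[F+\gamma_1B]\,\det[F+\gamma_2B]<0 .
\end{equation}

Condition \eqref{det} says that some intermediate constant gain has a nonzero equilibrium. A sliding-mode design needs this, but other strategies may not. For instance, a calendar that is fast for some compartments and slow for others does not act like any constant gain. To know how far the theory of \cite{BP} can be improved, one has to know when a time-varying gain can produce a growth rate that no constant gain produces. We study this question for positive systems, which include the epidemic models of \cite{BP}.

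The question has a history in switched systems. Mason and Shorten conjectured that a positive switched system is stable under arbitrary switching when all convex combinations of its modes are stable. This is true in dimension two \cite{GSM} and false in general \cite{GSM}, already in dimension three \cite{FMC}. Likewise, stabilizability by switching implies the existence of a stable convex combination in dimension two, but not in general \cite{BCV}. In arbitrary dimension, several structures are known to make constant gains extremal:
\begin{itemize}
\item If $B\ge0$, comparison suffices; see the positive Aizerman theorems of \cite{DGT}.
\item If $B=gH$ with $g\ge0$ or $H\ge0$, the Perron-vector argument of \cite{BN,Koz} applies.
\item If $B$ is diagonal, time variation cannot lower the growth rate below that of the averaged system \cite{HSV}; see also \cite{BCVbook}.
\end{itemize}
Rank-one differences have also been studied in low dimension \cite{MS} and for diagonal $F$ \cite{FV}.

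These works give sufficient conditions and individual counterexamples. Our contribution is a classification. We fix the matrix $B$, which describes what an intervention does, and leave the rest of the plant arbitrary. We then list all $B$ for which constant gains always give the smallest growth rate, and all $B$ for which they always give the largest. The two lists are different, and each contains a class of rank-two matrices selected by the sign of a determinant. The central part of the proof is a construction that turns \emph{every} matrix outside a list into a counterexample by adding three compartments. It also gives the classification for several gains acting on disjoint compartments.

We use two known tools. The Lyapunov functions are generalized relative entropies \cite{MMP}, with an exponent adapted to $B$. The counterexamples are certified by a second-order frequency test, an idea from periodic control \cite{BFG}. Related expansions for positive systems appear in \cite{CGG,HM,MSS}.

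Section \ref{Ex} shows the phenomenon on a small model. Section \ref{Res} states the theorems and discusses their meaning for epidemics, and Section \ref{Con} concludes. All proofs are in the Appendix.

\section{A motivating example: an epidemic that only switching can stop}\label{Ex}

Consider an SIR model with three groups and frozen susceptible fractions. The vector of infected obeys $\dot x=(M+\gamma(t)B-\delta I)x$, where $\delta$ is the recovery rate and
$$
M=\begin{bmatrix}2&2&1\\2&1&2\\1&2&2\end{bmatrix},\qquad
B=\begin{bmatrix}2&3&-2\\0&1&-4\\1&2&-3\end{bmatrix},\qquad |\gamma|\le\tfrac13 .
$$
All transmission rates in $M+\gamma B$ are positive. The intervention raises some of them and lowers others, and $B$ has rank two.

Let first $\delta=5$, and put $Y=x_1+x_2+x_3$ and $Z=x_1+x_2-2x_3$. Then $\dot Z=-3x_1-6x_2+9x_3$, so $(Y,Z,\dot Z)$ is a system of coordinates. In it,
$$
\dot Y=-\gamma\dot Z,\qquad \ddot Z+10\dot Z+24Z=3\gamma Y .
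$$
For constant $\gamma$ the characteristic polynomial is $s(s^2+10s+24+3\gamma^2)$, so the growth rate is zero. On the other hand, for any $\gamma(t)$,
$$
\frac{d}{dt}\big(3Y^2+24Z^2+\dot Z^2\big)=-20\dot Z^2 .
$$
Fix a periodic calendar that uses both values $\pm\frac13$. If this quadratic form did not decrease over a period, then $Y$ and $Z$ would be constant and $8Z=\gamma Y$ would hold for both values, which forces $x=0$. So the calendar gives exponential decay, at some rate $a>0$.

Now take $\delta<5$ with $5-\delta<\min\{a,1\}$. Every constant gain gives growth at rate $5-\delta$. The determinant never vanishes, so \eqref{det} fails and there is no nonzero equilibrium to slide to. Yet the same calendar eradicates the infection. We shall see that this is impossible for $B=gH$, and find all the matrices $B$ for which it is possible.

\section{Results}\label{Res}

\subsection{The classification theorem}

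Fix $\gamma_1<\gamma_2$ and $B\in\mathbb R^{m\times m}$. A \emph{plant} for $B$ is a matrix $F\in\mathbb R^{n\times n}$, with $n\ge m$, such that $F+\gamma B$ is Metzler (has nonnegative off-diagonal entries) for all $\gamma\in[\gamma_1,\gamma_2]$. Here $B$ is padded with zeros, so the plant may have compartments that the intervention does not touch. A \emph{gain} is any measurable function with values in $[\gamma_1,\gamma_2]$. This covers the signals produced by all open-loop and feedback strategies.

Let $\Phi(T)$ be the transition matrix of \eqref{sys} on $[0,T]$, and let $\rho$ denote the spectral radius. The growth rate under a constant gain is the Perron root of $F+\gamma B$, that is, its largest real eigenvalue. Let $\mu_-$ and $\mu_+$ be its minimum and maximum over $[\gamma_1,\gamma_2]$. We study the bounds
\begin{align}
\rho(\Phi(T))&\ge e^{\mu_-T}\quad\text{for all gains and all }T>0,\tag{L}\\
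\rho(\Phi(T))&\le e^{\mu_+T}\quad\text{for all gains and all }T>0.\tag{U}
\end{align}
Constant gains attain both values. Vector inequalities are entrywise. If $x(0)>0$, then (L) and (U) imply, respectively,
\begin{equation}\label{traj}
\max_i\frac{x_i(T)}{x_i(0)}\ge e^{\mu_-T},\qquad
\min_i\frac{x_i(T)}{x_i(0)}\le e^{\mu_+T}.
\end{equation}

A matrix or vector is \emph{mixed} if it has a positive and a negative entry, and \emph{one-signed} otherwise. A matrix is \emph{planar} if it vanishes outside a $2\times2$ principal submatrix. We write $\det_2$ for the determinant of that submatrix.

\begin{theorem}\label{Main}
Let $B$ be any real $m\times m$ matrix.

\noindent (a) The lower bound (L) holds for every plant for $B$ \textbf{if and only if} at least one of the following is true:
\begin{itemize}
\item $B$ is one-signed;
\item $B$ has rank one;
\item $B$ is diagonal;
\item $B$ is planar and $\det_2B<0$.
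\end{itemize}

\noindent (b) The upper bound (U) holds for every plant for $B$ \textbf{if and only if} at least one of the following is true:
\begin{itemize}
\item $B$ is one-signed;
\item $B$ has rank one;
\item $B$ is planar and $\det_2B>0$.
\end{itemize}

\noindent (c) If $B$ is not in the list of (a), there are a plant of dimension $m+3$ with $\mu_->0$ and a piecewise constant $T$-periodic gain with values in $\{\gamma_1,\gamma_2\}$ such that $\rho(\Phi(T))<1$. If $B$ is not in the list of (b), the same holds with $\mu_+<0$ and $\rho(\Phi(T))>1$. In both cases, $F+\gamma B$ is nonsingular and has positive off-diagonal entries for all $\gamma\in[\gamma_1,\gamma_2]$.
\end{theorem}

Some additional compartments are needed in (c), since both bounds always hold when $n=2$ \cite{GSM,BCV}.

\subsection{When sliding modes do all that can be done}

Call a plant \emph{regular} if $F+\gamma B$ is irreducible for all $\gamma\in[\gamma_1,\gamma_2]$ and nonsingular at $\gamma_1$ and $\gamma_2$. Call a trajectory \emph{confined} if all its components stay between two positive constants for $t\ge0$. The existence of one confined trajectory, under one gain, is a very weak form of regulation at a positive level.

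\begin{theorem}\label{Slide}
(a) Let $B$ be one-signed or of rank one. Suppose that a regular plant has a confined trajectory under some gain. Then there are $\gamma_0\in(\gamma_1,\gamma_2)$ and vectors $x_{eq},\ell>0$ with
$$
(F+\gamma_0B)x_{eq}=0,\qquad \ell^\top(F+\gamma_0B)=0 .
$$
If $B$ has rank one, \eqref{det} holds. Moreover, under the law
\begin{equation}\label{law}
\gamma=\begin{cases}
\gamma_1&\text{if }(\ell^\top Bx)\,\ell^\top(x-x_{eq})>0,\\
\gamma_2&\text{if }(\ell^\top Bx)\,\ell^\top(x-x_{eq})<0,
\end{cases}
\end{equation}
every Filippov solution with $x(0)\ge0$, $x(0)\ne0$, reaches the hyperplane $\ell^\top x=\ell^\top x_{eq}$ in finite time, stays on it, and tends to $x_{eq}$.

\noindent (b) For every other $B$, some regular plant has a positive periodic trajectory under a two-level gain, although no gain makes any of its trajectories converge to a nonzero point.
\end{theorem}

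For regular positive single-input plants, no controller of any kind can therefore dispense with \eqref{det}. When $B=gH$, the law \eqref{law} has, near $x_{eq}$, the form used in \cite{BP}, with $K=-\ell^\top/(\ell^\top g)$. Globally it is a damping law in the spirit of \cite{JQ}. Its hyperplane depends on the plant, and we make no global claim for arbitrarily assigned sliding dynamics.

\subsection{Several gains}

Let $S_1,\dots,S_q$ partition $\{1,\dots,m\}$, and let $B_a$ vanish outside $S_a\times S_a$. Consider
$$
\dot x=\Big(F+\sum_{a=1}^q\gamma^{(a)}(t)B_a\Big)x
$$
with independent gains in $[\gamma_1,\gamma_2]$. Plants, $\mu_\pm$, (L) and (U) are defined as before, with the box $[\gamma_1,\gamma_2]^q$ in place of the interval. The gain of a one-signed block can be frozen at an extreme level by comparison, so we consider mixed blocks.

\begin{theorem}\label{Multi}
Let $q\ge2$ and let all $B_a$ be mixed. Consider the following properties:
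\begin{itemize}
\item[(i)] every $B_a$ equals $g_aH_a$ with $g_a\ge0$;
\item[(ii)] every $B_a$ equals $g_aH_a$ with $H_a\ge0$;
\item[(iii)] every $B_a$ is diagonal;
\item[(iv)] every $B_a$ is planar with zero diagonal.
\end{itemize}
Then (L) holds for every plant \textbf{if and only if} (i), (ii) or (iii) holds, and (U) holds for every plant \textbf{if and only if} (i), (ii) or (iv) holds. In all other cases the bound in question fails for a plant of dimension $m+3$.
\end{theorem}

\subsection{Applications to epidemic control}

We consider the equations of the infected classes with frozen susceptible fractions. In the SEIR, SAIR and SEAIR models of \cite{BP} one has $g,H\ge0$, and both bounds are elementary. The theorems matter for measures that move contacts or people instead of removing them.

\subsubsection{Separating two groups}
Let $k$ groups have total contact activities $a_1,\dots,a_k>0$. A measure that replaces proportionate mixing by mixing within groups changes the contact matrix by a multiple of
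$$
\diag(a)-\frac{aa^\top}{a_1+\dots+a_k},
$$
which is mixed and has rank $k-1$. Up to positive scalings, $B$ is this matrix placed in the rows of the exposed classes and the columns of the infectious ones. For $k=2$ it has rank one. So no schedule of separation has a lower growth rate than the best fixed degree of separation, whatever the stages of the disease.

\subsubsection{Separating three or more groups}
For $k\ge3$ the same $B$ is in neither list, and the failure can be arbitrarily large. Let $D$ be diagonal, with entries $c>0$ on the exposed classes and $1$ elsewhere. Then
$$
cD^{-1}(F+\gamma B)D=cD^{-1}FD+\gamma B .
$$
All the rates in Theorem \ref{Main}(c) can thus be multiplied by $c$ without changing $B$ or the two levels. There are plants in which every constant gain gives arbitrarily fast growth and a calendar gives arbitrarily fast decay. These plants are designed for the purpose and are not claimed to be realistic. They show that no guarantee can come from the form of the intervention alone.

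\subsubsection{Two measures at once}
A transfer of patients between two classes has $B_1=(e_2-e_1)e_1^\top$. A change in the source of the contacts of a third class has $B_2=e_3(e_4-e_5)^\top$. Each has rank one and satisfies both bounds. By Theorem \ref{Multi}, neither bound holds for all plants when they are used together.

\section{Conclusions}\label{Con}

We have determined the interventions $B$ for which constant gains give the extreme growth rates of every positive linear plant. The single-input structure of \cite{BP} has a special place in the answer. Apart from one-signed interventions, it is the only one for which, in all regular plants, a positive level can be maintained by a sliding mode whenever it can be maintained at all.

The results concern all plants at once, and do not decide whether switching helps in a given plant when $B$ is outside the lists. We leave open the classification for several gains acting on overlapping compartments, and whether one or two additional compartments always suffice in Theorem \ref{Main}(c).

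\section{Appendix}

We use the following standard facts; see \cite{BPl} for the matrix theory.
\begin{itemize}
\item The transition matrix of $\dot x=G(t)x$, with $G(t)$ Metzler, is nonnegative, preserves positive vectors, and is nondecreasing in the entries of $G$.
\item If $P\ge0$ and $y>0$, then $\min_i(Py)_i/y_i\le\rho(P)\le\max_i(Py)_i/y_i$. This gives \eqref{traj}.
\item The Perron root of an irreducible Metzler matrix is simple and exceeds the real parts of the other eigenvalues. It has left and right eigenvectors $\ell,r>0$, and its derivative in the direction $B$ is $\ell^\top Br/\ell^\top r$.
\end{itemize}
We write $\one$ for the vector of ones and $d_{ij}=e_i-e_j$ for $i\ne j$.

\subsection{Three preliminary lemmas}

Let $u:\mathbb R\to[-1,1]^q$ have period $T=2\pi/\omega$ and Fourier coefficients $\hat u_k$. For a real rational $q\times q$ matrix $W$ that is bounded on the imaginary axis, put
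$$
J(W,u)=\sum_{k\in\mathbb Z}\hat u_k^*\,W(\im k\omega)\,\hat u_k .
$$
For a constant $u=v$ this equals $v^\top W(0)v$. Theorem \ref{Main} needs only $q=1$.

\begin{lemma}\label{Exp}
Let $A$ have positive off-diagonal entries, with $A\one=0$, $\pi^\top A=0$ and $\pi^\top\one=1$. Suppose that $\pi^\top B_a\one=0$ for all $a$, and put $W_{ab}(s)=\pi^\top B_a(sI-A)^{-1}B_b\one$. Then the transition matrix of $\dot x=\big(A+\varepsilon\sum_au_a(t)B_a\big)x$ satisfies
$$
T^{-1}\log\rho(\Phi(T))=\varepsilon^2J(W,u)+O(\varepsilon^3)\qquad(\varepsilon\downarrow0),
$$
uniformly over the functions $u$ of period $T$.
\end{lemma}

\noindent\textbf{Proof.} The subspace $\pi^\perp$ is invariant under $A$ and contains every $B_b\one$, and $A$ is Hurwitz on it. So $W$ is bounded on the imaginary axis. Put $G(t)=\sum_au_a(t)B_a$, and let $y_1$ be the periodic solution in $\pi^\perp$ of $\dot y_1=Ay_1+G\one$. By Parseval's identity, $\pi^\top Gy_1$ has mean $J=J(W,u)$. Hence $\dot y_2=Ay_2+Gy_1-J\one$ has a periodic solution, which we normalize by $\pi^\top y_2(0)=0$. Both solutions are bounded uniformly in $u$.

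The periodic function $y=\one+\varepsilon y_1+\varepsilon^2y_2$ is close to $\one$ and satisfies
$$
\dot y=(A+\varepsilon G-\varepsilon^2JI)y+O(\varepsilon^3).
$$
For small $\varepsilon$ the matrix $A+\varepsilon G$ is Metzler. By comparison, $\Phi(T)y(0)$ lies between the two vectors $e^{T(\varepsilon^2J\pm c\varepsilon^3)}y(0)$ for a constant $c$. The claim follows. \hfill$\Box$

\medskip
A pair of positive vectors $\ell,r\in\mathbb R^m$ is \emph{balanced} for $B$ if $\ell^\top Br=0$. Its \emph{margins} are the vectors $R,C$ of row and column sums of the matrix $(\ell_iB_{ij}r_j)$:
$$
R_i=\ell_i(Br)_i,\qquad C_i=(\ell^\top B)_ir_i .
$$
The entries of each margin sum to zero. If $B$ is planar, say on $\{1,2\}$, then $R=R_1d_{12}$ and $C=C_1d_{12}$. Expanding the product and using $\ell^\top Br=0$ gives
\begin{equation}\label{RC}
R_1C_1=-\ell_1\ell_2r_1r_2\,{\det}_2B .
\end{equation}

A \emph{ring} is a cyclic arrangement of \emph{stations}, which are nonempty sets partitioning $\{1,\dots,m\}$, and of three lags with transfer functions $z,z,w$, where
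$$
z=\frac1{1+s},\qquad w=\frac1{1+2s}.
$$
Let $P_{ji}(s)$ be the product of the lags met on the way from the station of $j$ to that of $i$, with $P_{ji}=1$ within a station.

\begin{lemma}\label{Ring}
Let $(\ell,r)$ be balanced for each of $B_1,\dots,B_q$, with margins $R^a,C^a$. Given a ring, put
$$
W^0_{ab}(s)=\frac{\sum_{i,j}C^a_iR^b_jP_{ji}(s)}{1-z^2w}.
$$
Suppose that a periodic $u$ with zero mean and values in $[-1,1]^q$ satisfies
\begin{equation}\label{test}
J(W^0,u)<\min_{v\in[-1,1]^q}v^\top W^0(0)v .
\end{equation}
Then there are a plant of dimension $m+3$ with $\mu_->0$ and a piecewise constant periodic gain with values in $\{\gamma_1,\gamma_2\}^q$ such that $\rho(\Phi)<1$ over one period. For every constant gain, the system matrix is nonsingular and has positive off-diagonal entries. If instead $J(W^0,u)$ exceeds the corresponding maximum, the same holds with $\mu_+<0$ and $\rho(\Phi)>1$.
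\end{lemma}

\noindent\textbf{Proof.} The only zero of $1-z^2w$ in $\operatorname{Re}s\ge0$ is a simple zero at $0$, where the numerator also vanishes. So $W^0$ is bounded in that half-plane.

\emph{Realizing the ring.} Add one compartment for each lag, and regard it as a station of its own. Let $D=\diag(r,1,1,1)$ and $\tilde B_a=D^{-1}B_aD$. It suffices to build a plant for the $\tilde B_a$ and conjugate back. Give the old compartments the weights $\tau_i=\eta\ell_ir_i$, with $\eta>0$, and give the new ones their time constants $1,1,2$ as weights. Then
$$
\tau_i(\tilde B_a\one)_i=\eta R^a_i,\qquad(\tau^\top\tilde B_a)_i=\eta C^a_i,
$$
where the margins are extended by zero.

For a station $S$, let $S^-$ be its predecessor, $\tau_S=\sum_{i\in S}\tau_i$, and $\bar y_S=\tau_S^{-1}\sum_{i\in S}\tau_iy_i$. Define
$$
(A_0y)_i=\frac{\bar y_{S^-}-\bar y_S}{\tau_S}+\nu(\bar y_S-y_i),\qquad i\in S .
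$$
This matrix is Metzler if $\nu\ge\max_S1/\tau_S$, and it satisfies $A_0\one=0$ and $\tau^\top A_0=0$. With $f=\tilde B_b\one$, the equation $(sI-A_0)y=f$ splits into
$$
(1+s\tau_S)\bar y_S=\bar y_{S^-}+\eta\sum_{j\in S}R^b_j,\qquad
(s+\nu)(y_i-\bar y_S)=f_i-\bar f_S .
$$
Solving the first equation around the ring gives
$$
\tau^\top\tilde B_a(sI-A_0)^{-1}\tilde B_b\one=\eta^2W^\eta_{ab}(s)+\frac{K_{ab}}{s+\nu},
$$
where $K_{ab}$ does not depend on $\nu$ or $s$. Here $W^\eta$ is obtained from $W^0$ by inserting the factors $(1+s\tau_S)^{-1}$ of the old stations. The product $P_{ji}$ receives those on its arc, ends included, and $z^2w$ receives all of them. Like $W^0$, the matrix $W^\eta$ is bounded in $\operatorname{Re}s\ge0$.

\emph{Choosing the parameters.} As $\eta\to0$, we have $W^\eta(\im k\omega)\to W^0(\im k\omega)$ for $k\ne0$. These values are uniformly bounded, because the denominators have modulus at least $1-|z(\im\omega)|^2$. Hence $J(W^\eta,u)\to J(W^0,u)$. Also $W^\eta(0)\to W^0(0)$, since $W^\eta(0)$ is the quotient of the derivatives at $0$ of numerator and denominator, and the latter is $\tau^\top\one\ge4$.

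We can therefore fix $\eta$ small, and then $\nu$ large, so that \eqref{test} holds for $\eta^2W^\eta+K/(s+\nu)$. Put $\pi=\tau/\tau^\top\one$ and $A=A_0+\zeta(\one\pi^\top-I)$ with $\zeta>0$. On $\pi^\perp$ this only replaces $s$ by $s+\zeta$. So for small $\zeta$ the matrices $A,\tilde B_a$ satisfy the hypotheses of Lemma \ref{Exp}, and there is a number $J'$ with
$$
J(W,u)<J'<\min_vv^\top W(0)v .
$$

\emph{The plant.} Write $\gamma^{(a)}=\bar\gamma+\kappa v_a$, where $\bar\gamma$ and $\kappa$ are the midpoint and half-length of $[\gamma_1,\gamma_2]$. Define $F$ by
$$
F+\sum_a\gamma^{(a)}\tilde B_a=\frac\kappa\varepsilon\Big(A+\varepsilon\sum_av_a\tilde B_a-\varepsilon^2J'I\Big).
$$
For small $\varepsilon$ the off-diagonal entries are positive. Lemma \ref{Exp} shows that $\mu_->0$, and that $v(t)=u(\kappa t/\varepsilon)$ gives $\rho(\Phi)<1$ over one period. For constant $v$, all eigenvalues other than the Perron root have negative real part, as for $A$. So the matrices are nonsingular.

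Finally, piecewise constant functions with values in $\{-1,1\}^q$ approximate $v(\cdot)$ weakly over one period, and the corresponding transition matrices converge. A close enough approximation keeps $\rho(\Phi)<1$. The second case follows by reversing the inequalities on $J$. \hfill$\Box$

\medskip
Let $\PP(B)$ be the closure of the set of pairs $(aR,bC)$, where $a,b>0$ and $R,C$ are the margins of a balanced pair. Transposing $B$ exchanges the two components of $\PP(B)$.

\begin{lemma}\label{Pat}
Let $B$ be mixed and of rank at least two.
\begin{itemize}
\item[(a)] If $B$ is neither diagonal nor planar, $\PP(B)$ contains a pair $(d_{ij},d_{kh})$ with $\{i,j\}\ne\{k,h\}$.
\item[(b)] If $B$ is diagonal, or planar with $\det_2B<0$, it contains a pair $(d_{ij},d_{ij})$. If $B$ is planar with $\det_2B>0$, it contains a pair $(d_{ij},-d_{ij})$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Call a $2\times2$ submatrix \emph{active} if it is mixed and nonsingular.

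\emph{An active submatrix exists.} Suppose not, and take $B_{ik}>0>B_{jh}$. If $i\ne j$ and $k\ne h$, then $B_{ih}B_{jk}=B_{ik}B_{jh}\ne0$, so row $i$ or column $h$ is mixed. In every case, then, some row or column is mixed. After transposing and renaming, assume $B_{ik}>0>B_{ih}$.

Consider row $i$ together with any other row. In this $2\times m$ matrix, columns $k$ and $h$ are nonzero and parallel. Every other nonzero column forms a mixed submatrix with one of them, so it is parallel to them too. Thus all rows of $B$ are multiples of row $i$, a contradiction.

\emph{Pairs produced by an active submatrix.} Take an active submatrix, on rows $i,j$. The segment joining its two rows in $\mathbb R^2$ avoids the origin. It lies neither in the closed first quadrant nor in the closed third quadrant, so by connectedness it leaves their union. Hence, for $t$ in a nonempty open interval of positive numbers, the row $c=(e_i+te_j)^\top B$ is mixed. We claim that for such $t$
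\begin{equation}\label{claim}
c_k>0>c_h\quad\Longrightarrow\quad(\pm d_{ij},d_{kh})\in\PP(B)\ \text{ for some choice of sign.}
\end{equation}
The vector $e_k/c_k-e_h/c_h$ is a limit of vectors $r>0$ with $cr=0$. We can require $(Br)_i\ne0$, because row $i$ of $B$ is not a multiple of $c$. For $\ell=e_i+te_j$ and these $r$, the vector $R$ is a nonzero multiple of $d_{ij}$, and $C\to d_{kh}$. Each such $(\ell,r)$ is a limit of balanced pairs: make $\ell$ positive and readjust $r_k$, which is possible since $c_k\neq0$. This proves \eqref{claim}.

\emph{Proof of (b).} Here $\{k,h\}=\{i,j\}$ in \eqref{claim}. The relative sign is given by $R=C$ in the diagonal case and by \eqref{RC} in the planar case.

\emph{Proof of (a).} Suppose that $\PP(B)$ has no pair of the stated form. If row $i$ or row $j$ had a nonzero entry in a column outside $\{i,j\}$, then $c$ would be nonzero in that column for all but at most one $t$. Matching it with a column where $c$ has the opposite sign, \eqref{claim} would give such a pair. So every active submatrix is principal, and its two rows vanish outside it. By transposition, so do its two columns.

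Up to a permutation, therefore, $B=B'\oplus B''$ with $B'$ active. Since $B$ is not planar, $B''\ne0$. Any nonzero entry of $B''$ and an entry of $B'$ of the opposite sign determine an active submatrix. It must be principal, so both entries are diagonal. Moreover, the row and the column of the entry of $B'$ contain no other nonzero entry. Hence $B'$ and $B''$ are both diagonal, a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{Main}}

Steps 1--4 establish the bounds for the listed matrices. Step 5 proves (c), and with it the completeness of the lists.

\medskip\noindent\textbf{Step 1 [Normalization at an extremal constant gain]}

Both bounds pass to limits in $F$. Replacing $F$ by $F+\epsilon\one\one^\top$, we may assume that $F+\gamma B$ is irreducible for all $\gamma$. Let $\gamma^*$ attain $\mu_-$ when proving (L), and $\mu_+$ when proving (U). Subtract a multiple of $I$ from $F$ and apply a positive diagonal similarity, which preserves all the listed classes. We may then assume that $A=F+\gamma^*B$ satisfies
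$$
A\one=0,\qquad\pi^\top A=0,\qquad\pi>0,\qquad\pi^\top\one=1 .
$$
Put $v=\gamma-\gamma^*$ and $\sigma=\pi^\top B\one$. For (L), optimality gives $v\sigma\ge0$ for all admissible $v$, and we must show that $\rho(\Phi(T))\ge1$. For (U), both inequalities are reversed.

Suppose that $B$ is one-signed, or that $B=gH$ with $g$ or $H$ one-signed, or that $B=gH$ with $\sigma=0$. In the case of (L), either $vB\one\ge0$ for all admissible $v$, or $v\pi^\top B\ge0$ for all admissible $v$. Then $\Phi(T)\one\ge\one$ or $\pi^\top\Phi(T)\ge\pi^\top$, and (L) follows. The reversed inequalities give (U).

In the remaining cases, if $\sigma\ne0$ then $\gamma^*$ is an endpoint. After multiplying $B$ by a nonzero scalar, which also preserves the classes, we may then assume that $v$ ranges over $[0,1]$. In that situation $\sigma>0$ for (L) and $\sigma<0$ for (U).

\medskip\noindent\textbf{Step 2 [Power functions and diagonal matrices]}

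For $p\in\mathbb R$, let $\phi(a)=a^p/p$, or $\phi(a)=\log a$ if $p=0$, and let $\chi(a)=a^p-\phi(a)$. Along a positive solution of $\dot x=Gx$, the function $V=\sum_i\pi_i\phi(x_i)$ has derivative
$$
\DD(G)=\sum_{i,j}\pi_iG_{ij}x_i^{p-1}x_j .
$$
To prove (L), it suffices to find $p$ such that $\DD(A+vB)\ge0$ for all admissible $v$ and all $x>0$. Indeed, extend the gain periodically and start from $\one$. Since $\phi$ is increasing, $\max_ix_i(t)\ge1$ for all $t$, so $\rho(\Phi(T))\ge1$. Similarly, (U) follows if $\DD(A+vB)\le0$ for some $p>1$, because this solution is then bounded.

For $p<1$ the function $\phi$ is concave, and its tangent line gives
\begin{equation}\label{tan}
a^{p-1}b\ge\chi(a)+\phi(b)\qquad(a,b>0),
\end{equation}
with equality if $a=b$. Hence every Metzler $G$ satisfies
\begin{equation}\label{ent}
\DD(G)\ge\sum_i\Big[\pi_i(G\one)_i\,\chi(x_i)+(\pi^\top G)_i\,\phi(x_i)\Big].
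\end{equation}
In particular $\DD(A)\ge0$. For $p>1$ all these inequalities are reversed.

If $B$ is diagonal, take $p=0$. Then $\DD(A+vB)=\DD(A)+v\sigma\ge0$, which proves (L).

\medskip\noindent\textbf{Step 3 [Rank one]}

By Step 1 we may assume that $B=gH$ with $g$ and $H$ mixed, $\sigma\ne0$ and $v\in[0,1]$. Split $g=g^+-g^-$ and $H=H^+-H^-$ into positive and negative parts. Put $a_\pm=\pi^\top g^\pm>0$ and $b_\pm=H^\pm\one>0$, so that $\sigma=(a_+-a_-)(b_+-b_-)$. Define $t\neq1$ and $p$ by
$$
t=b_+/b_-,\qquad t^{1-p}=a_+/a_- .
$$
Then $1-p$ has the sign of $\sigma$. Consider (L), where $p<1$. Write
$$
A+B=N+g^+H^++g^-H^-,\qquad N=A-g^+H^--g^-H^+ .
$$
The matrix $N$ is the entrywise minimum of $A$ and $A+B$, so it is Metzler. With $X_\pm=\sum_i\pi_ig_i^\pm\chi(x_i)$ and $Y_\pm=\sum_jH_j^\pm\phi(x_j)$, inequality \eqref{ent} gives
$$
\DD(N)\ge-b_-X_+-b_+X_--a_+Y_--a_-Y_+ .
$$
We have $\phi(t^{\pm1}b)=t^{\pm p}\phi(b)\pm c$, where $c=\log t$ if $p=0$ and $c=0$ otherwise. Applying \eqref{tan} to the pairs $(x_i,tx_j)$ and $(x_i,x_j/t)$, respectively, yields
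\begin{align*}
\DD(g^+H^+)&\ge t^{-1}\big[b_+X_++a_+(t^pY_++b_+c)\big]=b_-X_++a_-Y_++a_+b_-c,\\
\DD(g^-H^-)&\ge t\big[b_-X_-+a_-(t^{-p}Y_--b_-c)\big]=b_+X_-+a_+Y_--a_-b_+c .
\end{align*}
Adding the three estimates gives $\DD(A+B)\ge(a_+b_--a_-b_+)c$. The right side is zero, since $p=0$ means $a_+b_-=a_-b_+$. As $\DD$ is linear and $\DD(A)\ge0$, we get $\DD(A+vB)\ge0$ on $[0,1]$. For (U) we have $p>1$, and every inequality is reversed.

\medskip\noindent\textbf{Step 4 [Planar matrices]}

Let $B$ be planar on $\{1,2\}$, with $\det_2B<0$ for (L) and $\det_2B>0$ for (U).

Suppose first that $\sigma=0$. Then $(\pi,\one)$ is balanced; let $R,C$ be its margins. Put $p=1-C_1/R_1$, so that $C=(1-p)R$. By \eqref{RC}, $p<1$ for (L) and $p>1$ for (U). For $G=A+vB$, the right side of \eqref{ent} is
$$
v\sum_iR_i\big[\chi(x_i)+(1-p)\phi(x_i)\big].
$$
The bracket equals $0$ if $p\ne0$ and $1$ if $p=0$. Since $\sum_iR_i=0$, the sum vanishes, and the bound follows.

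Now let $\sigma\ne0$, so that $v\in[0,1]$. For (L), put $B_t=B-t(e_1e_1^\top+e_2e_2^\top)$, and increase $t$ from zero until $\det_2B_t$ or $\pi^\top B_t\one$ first vanishes. At that point, either $B_t$ has rank at most one and $\pi^\top B_t\one\ge0$, or $\det_2B_t<0$ and $\pi^\top B_t\one=0$. The matrices $A+vB_t$ are Metzler.

The preceding arguments used the optimality of $\gamma^*$ only through the sign of $v\sigma$. They therefore give $\rho(\Phi(T))\ge1$ for $A+vB_t$. Since $A+vB\ge A+vB_t$, the same holds for $A+vB$. For (U), add $t(e_1e_1^\top+e_2e_2^\top)$ instead and reverse the inequalities.

\medskip\noindent\textbf{Step 5 [Counterexamples for all other matrices]}

A matrix outside either list is mixed and has rank at least two. We apply Lemma \ref{Ring} with $q=1$. For a fixed ring and a fixed $u$, both $J(W^0,u)$ and $W^0(0)$ are bilinear in $(R,C)$. So the hypothesis of that lemma is an open condition, invariant under positive scalings of $R$ and $C$. It is thus enough to check it at a point of $\PP(B)$.

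\emph{$B$ is neither diagonal nor planar.} Take the pair $(d_{ij},d_{kh})$ of Lemma \ref{Pat}(a). At the cost of signs, we may name the indices so that $i\notin\{k,h\}$ and $h\notin\{i,j\}$. Use the ring
$$
\{i\}\ \to\ z\ \to\ \{1,\dots,m\}\setminus\{i,h\}\ \to\ z\ \to\ \{h\}\ \to\ w\ \to\ \{i\}.
$$
Then $P_{jk}=1$, $P_{ik}=P_{jh}=z$ and $P_{ih}=z^2$. Hence $W^0=\pm W_1$, where
$$
W_1(s)=\frac{(1-z)^2}{1-z^2w}=\frac{s(1+2s)}{2s^2+5s+4},\qquad
\operatorname{Re}W_1(\im\omega)=\frac{\omega^2(4\omega^2-3)}{(4-2\omega^2)^2+25\omega^2}.
$$
We have $W^0(0)=0$. For $u=\cos\omega t$, the number $J(W^0,u)=\frac12\operatorname{Re}W^0(\im\omega)$ has opposite signs at $\omega=\frac12$ and $\omega=1$. Both cases of Lemma \ref{Ring} apply, and we obtain both counterexamples.

\emph{$B$ is diagonal or planar.} Take the pair $(d_{ij},\pm d_{ij})$ of Lemma \ref{Pat}(b). With $U=\{i\}$, use the ring
\begin{equation}\label{ring2}
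U\ \to\ z\ \to\ \{1,\dots,m\}\setminus U\ \to\ z\ \to\ w\ \to\ U .
\end{equation}
Then $W^0=\pm W_2$, with the same sign, where
$$
W_2(s)=\frac{2-z-zw}{1-z^2w}=\frac{4(1+s)^2}{2s^2+5s+4},\qquad W_2(0)=1,\quad W_2(\infty)=2 .
$$
The square wave $u=\operatorname{sign}\sin\omega t$ has mean zero and mean square one. So $J(W_2,u)\to2$ as $\omega\to\infty$, while $0\le v^2W_2(0)\le1$.

If $B$ is planar with $\det_2B>0$, the sign is minus, and Lemma \ref{Ring} gives the counterexample to (L). If $B$ is diagonal, or planar with $\det_2B<0$, the sign is plus, and it gives the counterexample to (U). This covers all matrices outside the lists. \hfill$\Box$

\subsection{Proof of Theorem \ref{Slide}}

(a) By Theorem \ref{Main} and \eqref{traj}, a confined trajectory forces $\mu_-\le0\le\mu_+$. So the Perron root of $A=F+\gamma_0B$ is zero for some $\gamma_0$, which is interior by regularity. Let $x_{eq},\ell>0$ be its right and left eigenvectors. If $B$ has rank one, $\det[F+\gamma B]$ is affine in $\gamma$, and \eqref{det} follows.

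Regularity also gives $Bx_{eq}\ne0$ and $\ell^\top B\ne0$, since otherwise $F+\gamma B$ would be singular for all $\gamma$. For $B$ one-signed or of rank one, it follows that
$$
\ell^\top Bx_{eq}\ne0,\qquad\|Bx\|\le c\,|\ell^\top Bx|\quad\text{for all }x\ge0,
$$
with a constant $c$.

A Filippov solution solves \eqref{sys} for a gain that obeys \eqref{law} almost everywhere on the set where the switching function is nonzero. In particular, it stays nonnegative. Put $\xi=\ell^\top(x-x_{eq})$. Then $\dot\xi=(\gamma-\gamma_0)\ell^\top Bx$, so $\xi\dot\xi\le0$. Thus $\xi$ moves monotonically towards zero, and $\dot\xi$ is integrable. The last term in
$$
\dot x=Ax+(\gamma-\gamma_0)Bx
$$
is therefore integrable too. Since $e^{At}$ converges to a projection onto the span of $x_{eq}$, we get $x(t)\to\theta x_{eq}$ for some $\theta$. We have $\theta>0$, because $\ell^\top x(t)\ge\min\{\ell^\top x(0),\ell^\top x_{eq}\}$.

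For large $t$, then, $|\ell^\top Bx|$ is bounded away from zero, and so is $|\dot\xi|$ as long as $\xi\ne0$. Hence $\xi$ reaches zero in finite time and stays there, and $\theta=1$.

(b) No mixed matrix of rank at least two is in both lists. So Theorem \ref{Main}(c) supplies a regular plant and a two-level gain. Replace this gain by $\gamma_2$ on $[0,t_0]$, and let $t_0$ go from $0$ to $T$. Then $\rho(\Phi(T))$ varies continuously from one side of $1$ to the other. When it equals $1$, the Perron vector of the positive matrix $\Phi(T)$ starts a positive periodic trajectory.

If a trajectory converged to $x^*$, integrating \eqref{sys} over $[t,t+1]$ and passing to a subsequence would give $(F+\gamma B)x^*=0$ for some $\gamma\in[\gamma_1,\gamma_2]$. These matrices are nonsingular, so $x^*=0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{Multi}}

\noindent\textbf{Step 1 [Sufficiency]}

Normalize at an extremal point of the box, as in the proof of Theorem \ref{Main}, and put $\sigma_a=\pi^\top B_a\one$. Optimality gives $v_a\sigma_a\ge0$ for each $a$ in the case of (L), and $v_a\sigma_a\le0$ in the case of (U).

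Under (i), every vector $v_aB_a\one$ has this sign. Under (ii), every $v_a\pi^\top B_a$ has it. Both bounds follow as before. Under (iii), take $p=0$; then $\DD(A)\ge0$ and $\DD(v_aB_a)=v_a\sigma_a\ge0$, which gives (L). Under (iv), take $p=2$. Then $\DD(A)\le0$, and a block on $\{i,j\}$ has $\DD(v_aB_a)=v_a\sigma_ax_ix_j\le0$, which gives (U).

\medskip\noindent\textbf{Step 2 [All margins lie on one line]}

Assume that (L) holds for all plants of dimension $m+3$, or that (U) does. Balanced pairs can be chosen independently on the sets $S_a$. Each block has one whose margins are not both zero:
\begin{itemize}
\item If $B_a$ has rank at least two, Lemma \ref{Pat} gives one with $R^a\ne0$ and $C^a\ne0$.
\item If $B_a=gH$ with $g$ mixed, choose $\ell^\top g=0$ and $Hr\ne0$. Then $C^a=0$ and $R^a\ne0$.
\item If $B_a=gH$ with $H$ mixed, we get in the same way $R^a=0$ and $C^a\ne0$.
\end{itemize}

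Take any balanced pairs, and indices $i\in S_a$, $j\in S_b$ with $a\ne b$. Use the ring \eqref{ring2} with $U=\{i,j\}$. Then
$$
v^\top W^0(s)v=Q(v)W_2(s),\qquad Q(v)=(C^a_iv_a+C^b_jv_b)(R^a_iv_a+R^b_jv_b).
$$
If $Q$ takes a negative value, let $v^*$ minimize it on $[-1,1]^q$. The signal $u=v^*\operatorname{sign}\sin\omega t$ gives $J(W^0,u)\to2Q(v^*)<Q(v^*)$ as $\omega\to\infty$, so (L) fails by Lemma \ref{Ring}. Likewise, (U) fails if $Q$ takes a positive value.

Hence $Q$ is semidefinite, and the vectors $(R^a_i,C^a_i)$ and $(R^b_j,C^b_j)$ are parallel. Every block has a nonzero such vector, and $q\ge2$, so all of them lie on one line. That is, there is $(\alpha,\beta)\ne(0,0)$ with
\begin{equation}\label{line}
\alpha R^a=\beta C^a\quad\text{for all $a$ and all balanced pairs.}
\end{equation}
The sign of $Q$ gives $\alpha\beta\ge0$ under (L), and $\alpha\beta\le0$ under (U).

\medskip\noindent\textbf{Step 3 [The line determines the type]}

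By the three cases in Step 2, a block of rank at least two forces $\alpha\beta\ne0$. A block $gH$ forces $\alpha=0$ if $g$ is mixed, and $\beta=0$ if $H$ is mixed. At least one of $g,H$ is mixed. So $\beta=0$ gives (i), and $\alpha=0$ gives (ii).

If $\alpha\beta\ne0$, all blocks have rank at least two. By \eqref{line}, the two components of every pair in $\PP(B_a)$ are parallel. So each block is diagonal or planar, by Lemma \ref{Pat}(a).

Let $B$ be a planar block, say on $\{1,2\}$. As in Lemma \ref{Pat}, for $t$ in an open interval of positive numbers, $c_1=B_{11}+tB_{21}$ and $c_2=B_{12}+tB_{22}$ have opposite signs. Then $\ell=(1,t)$ and $r=\pm(c_2,-c_1)$ form a balanced pair, with
$$
C_1=\pm c_1c_2,\qquad R_1=\pm t\,{\det}_2B .
$$
By \eqref{line}, the polynomial $c_1c_2$ is a constant multiple of $t$. So $B_{11}B_{12}=B_{21}B_{22}=0$. Being nonsingular, the block is diagonal or has zero diagonal.

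A diagonal block has $C=R$, and a planar block with zero diagonal has $C=-R$. By \eqref{line} and the sign of $\alpha\beta$, we obtain (iii) under (L) and (iv) under (U). \hfill$\Box$

\end{document}
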